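# COST-INDEPENDENT NETWORKS OF OPTIMAL ORDER FOR THE CONTINUOUS LENGTH CONSTRAINED MINIMUM COST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A route of limited Euclidean length that minimizes a line integral can be approximated by a weight constrained shortest path in a network. Muhandiramge, Boland, and Wang proved that suitable planar networks give convergent upper and lower bounds, but gave no rate. We determine how large the network has to be. Fix a compact convex domain with nonempty interior in $\mathbb R^d$, two distinct end points, and a length limit exceeding their distance. Consider networks with straight edges that contain a feasible path within $\eta$ of optimal for every nonnegative cost function in the Hölder unit ball of exponent $\sigma\in(0,1]$. As $\eta\to0$, the least number of edges has order $\eta^{-2/\sigma}\log(1/\eta)$ for $d=2$ and $\eta^{-d/\sigma-3(d-2)/(2+4\sigma)}$ for $d\ge3$. The least number of nodes has order $\eta^{-d/\sigma}$. One network attains both orders and also serves every smaller feasible length limit. The length constraint is not relaxed, so one network problem supplies both an upper and a lower bound.

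**Key words.** constrained shortest paths, network optimization, global optimization, convergence rates, multiscale networks

**AMS subject classifications.** 65K10, 90B10, 90C35

## 1. Introduction.

A vehicle crossing a hazardous region should accumulate as little risk as possible, but its fuel limits the detours it can make (see, for example, [11]). Let $\Omega\subset\mathbb R^d$ be compact and convex, let $F:\Omega\to[0,\infty)$ be a continuous cost function, and let $\Gamma$ be the set of Lipschitz paths in $\Omega$ from $a$ to $b$. The Continuous Length-Constrained Minimum Cost Path Problem (C-LCMCPP) asks for

$$J^*(L)=\inf\{J[p]:p\in\Gamma,\ Eu[p]\le L\},\qquad J[p]=\int F(p)\|p'\|,\quad Eu[p]=\int\|p'\|. \tag{1.1}$$

The problem is in general nonconvex, and global methods are either continuous or based on networks. Among the former, Mitchell and Sastry [8] solve Eikonal equations for weighted sums of the criteria, which can miss the constrained optimum. Kumar and Vladimirsky [6] avoid this by adding the remaining budget to the state of a Hamilton–Jacobi–Bellman equation.

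A network turns (1.1) into a weight constrained shortest path problem (WCSPP), with value $J_G^*(L)$. For $d=2$ and $\sigma$-Hölder $F$, Muhandiramge, Boland, and Wang [9] proved

$$J^*(L)\ge \frac{J_G^*((1+\gamma)L)}{1+\gamma}-L\Delta_G. \tag{1.2}$$

They showed that this bound converges under refinement, as does the upper bound $J_G^*(L)$ when $L>\|b-a\|$. Their cellular networks have cells of size $\delta$ with $M$ nodes per side, which gives $\gamma$ of order $1/M$ and $\Delta_G=O(\delta^\sigma)$. Making both estimates of order $\eta$ takes order $\eta^{-2/\sigma-1}$ nodes and $\eta^{-2/\sigma-2}$ edges. The effect of changing the length limit is not quantified there.

Sharper estimates have since been obtained without the length constraint. Borndörfer, Danecker, and Weiser [3] treat planar flight in a twice continuously differentiable wind field. Taupin [10] treats Lipschitz costs bounded away from zero on sets of positive reach. Both join all nearby pairs in a dense set of nodes. On a $d$-dimensional domain, such estimates give error $\eta$ with order $\eta^{-d}$ nodes and $\eta^{-3d/2}$ edges. These papers allow anisotropy and nonconvex domains, respectively, which we do not. Both rely on a curvature bound for optimal paths, which is unavailable when $F$ is only Hölder continuous or may vanish.

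In this paper we find the optimal order of network size under the hypotheses of [9], in every dimension $d\ge2$, among networks chosen independently of $F$. For Lipschitz costs in the plane the answer is $\eta^{-2}\log(1/\eta)$ edges, against the counts $\eta^{-4}$ and $\eta^{-3}$ above, and the length limit is respected exactly. For Lipschitz costs and $d\ge3$ it is $\eta^{1-3d/2}$. We also show that no choice of parameters lets cellular networks reach the optimal order.

Our network superimposes cells of many dyadic sizes. It is a variant of the beamlet graph of Donoho and Huo [5], which has been used for curve approximation [1] and path planning [7]. What we add is a proof that it can follow every rectifiable path closely without increasing its length, together with matching lower bounds on size.

Section 2 states the main theorem. Section 3 derives error bounds from an abstract property of networks, and section 4 constructs networks with that property. Section 5 proves that smaller networks cannot succeed.

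## 2. Network formulation.

Fix $d\ge2$, $\sigma\in(0,1]$, a compact convex $\Omega\subset\mathbb R^d$ with nonempty interior, distinct $a,b\in\Omega$, and $\bar L>D:=\|b-a\|$. Positive constants $c,C$ depend only on these data and may change from line to line. We choose coordinates with $a=0$ and $b=(D,0,\dots,0)$.

A *network* $G=(V,A)$ is a finite directed graph with $a,b\in V\subset\Omega$. Each edge $e$ is a straight segment of length $|e|$, and its cost is the integral of $F$ along it. We write $J_G^*(L)$ for the least cost of a network path from $a$ to $b$ of length at most $L$, or $\infty$ if there is none. Clearly $J^*(L)\le J_G^*(L)$.

Let $\mathcal H^\sigma$ be the set of $F:\Omega\to[0,1]$ with $|F(x)-F(y)|\le\|x-y\|^\sigma$. Every nonnegative $\sigma$-Hölder function is a multiple of one in $\mathcal H^\sigma$.

**Definition 2.1.** *A network is $\eta$-accurate at $L$ if $J_G^*(L)\le J^*(L)+\eta$ for all $F\in\mathcal H^\sigma$.*

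Requiring one network to serve all costs excludes networks that merely record a solution found by other means. The cellular networks of [9] are also built without reference to $F$. Put

$$\mathcal N(\eta)=\begin{cases}\eta^{-2/\sigma}\log(1/\eta),&d=2,\\[2pt] \eta^{-\frac d\sigma-\frac{3(d-2)}{2+4\sigma}},&d\ge3.\end{cases}$$

**Theorem 2.2.** *There are constants $c,C,\nu>0$ such that the following hold for all sufficiently small $\eta>0$.*

1. *Some network with $|V|\le C\eta^{-d/\sigma}$ and $|A|\le C\mathcal N(\eta)$ is $\eta$-accurate at every $L\in[D,\bar L]$.*
2. *Every network that is $\eta$-accurate at $\bar L$ has $|V|\ge c\eta^{-d/\sigma}$ and $|A|\ge c\mathcal N(\eta)$.*
3. *If $(d,\sigma)\ne(2,1)$, the bound on $|A|$ in part 2 holds even when accuracy is required only for those $F\in\mathcal H^\sigma$ with $F\ge\nu$.*

## 3. $(\epsilon,\gamma)$-tracking networks.

A path close to $p$ and of similar total length may still spend too much of its length where $F$ is large. We therefore compare speeds as well as positions.

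**Definition 3.1.** *A network is $(\epsilon,\gamma)$-tracking if, for every $L$ and every 1-Lipschitz $p:[0,L]\to\Omega$ from $a$ to $b$, some network path from $a$ to $b$ has a $(1+\gamma)$-Lipschitz parameterization $q:[0,L]\to\Omega$ with $\|q(t)-p(t)\|\le\epsilon$ for all $t$.*

### 3.1. Length relationship.

When $\gamma>0$ we shorten a path before tracking it. The *deficit* of a subarc is its length minus the length of its chord.

Suppose a unit speed subarc $p$ has length $l$ and deficit $t$, and let $\bar p$ be its chord, parameterized linearly on the same interval. Then $\int\|p'-\bar p'\|^2=l-(l-t)^2/l\le2t$. The Cauchy–Schwarz inequality, applied from the nearer end, gives $\|p-\bar p\|\le\sqrt{lt}$. As $\|\bar p'\|\le1$, replacing the subarc by its chord raises the cost by at most

$$l\,(lt)^{\sigma/2}\qquad\text{for every }F\in\mathcal H^\sigma. \tag{3.1}$$

**Lemma 3.2.** *Let $p\in\Gamma$ have length $L$, and let $0<t\le L-D$. Then $p$ has a subarc of deficit $t$ and length at most $4L(t/(L-D))^{1/3}$.*

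*Proof.* Let $n=\lfloor((L-D)/t)^{1/3}\rfloor$. By continuity it suffices to find a subarc of length at most $2L/n$ and deficit at least $t$. If $n=1$, take $p$ itself.

Suppose $n\ge2$ and there is no such subarc. Cut $p$ into $n$ pieces of length $w=L/n$, with chord vectors $z_1,\dots,z_n$. Then

$$w^2-\|z_i\|^2\le2wt,\qquad \|z_i-z_{i+1}\|^2\le4w^2-\|z_i+z_{i+1}\|^2\le4wt,$$

and so $\|z_i-z_j\|^2\le4wt(i-j)^2$. Since $D^2=n\sum_i\|z_i\|^2-\frac12\sum_{i,j}\|z_i-z_j\|^2$, we obtain

$$L^2-D^2\le 2wtn^2+\tfrac13wtn^2(n^2-1)\le Ltn^3\le L(L-D).$$

This contradicts $0<D<L$. ∎

### 3.2. Lower and upper bounds.

Let $\omega(\epsilon)=\max\{|F(x)-F(y)|:\|x-y\|\le\epsilon\}$.

**Theorem 3.3.** *Let $G$ be $(\epsilon,\gamma)$-tracking and let $L\ge D$. For every continuous $F\ge0$,*

$$J^*(L)\ge\frac{J_G^*((1+\gamma)L)}{1+\gamma}-L\,\omega(\epsilon). \tag{3.2}$$

*If $F\in\mathcal H^\sigma$ and $0<\gamma L\le L-D$, then, with $\ell=4L(\gamma L/(L-D))^{1/3}$,*

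$$J_G^*(L)\le J^*(L)+L\epsilon^\sigma+\gamma L+\ell(\ell\gamma L)^{\sigma/2}. \tag{3.3}$$

*Proof.* Let $p\in\Gamma$ have unit speed and length $L'\le L$. A path $q$ that tracks it satisfies

$$Eu[q]\le(1+\gamma)L',\qquad J[q]\le(1+\gamma)\int F(q)\,dt,\qquad \int F(q)\,dt\le J[p]+L\omega(\epsilon).$$

This proves (3.2). For $F\in\mathcal H^\sigma$ it also gives $J[q]\le J[p]+L\epsilon^\sigma+\gamma L$.

If $L'\le(1-\gamma)L$, then $q$ is feasible. Otherwise put $t=L'-(1-\gamma)L$. We have $t\le\gamma L$ and $t/(L'-D)\le\gamma L/(L-D)\le1$. By Lemma 3.2 and (3.1), we can first shorten $p$ to length $(1-\gamma)L$ at an extra cost of at most $\ell(\ell\gamma L)^{\sigma/2}$. Tracking the shortened path gives (3.3). ∎

## 4. A specific tracking network construction.

Let $h>0$ be such that $D/h$ is an integer, and put

$$\rho=\tfrac12\sqrt d\,h,\qquad H=12\rho,\qquad\kappa=75\sqrt d.$$

Let $Z$ be the set of points of $h\mathbb Z^d$ within distance $\rho$ of $\Omega$. Let $Z_j$ consist of the points of $Z$ with at least one coordinate in $2^jh\mathbb Z$. Thus $Z=Z_0\supset Z_1\supset\cdots$, and every $Z_j$ contains $a$ and $b$. Let $\pi$ be the nearest point projection onto $\Omega$, which is 1-Lipschitz.

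**Definition 4.1.** *For $m\in\{0,1,\dots,\infty\}$, the network $G(h,m)$ has node set $\pi(Z)$. Distinct nodes $\pi(z),\pi(z')$ are joined in both directions whenever, for some integer level $j$ with $0\le j\le m$,*

$$z,z'\in Z_j\quad\text{and}\quad\|z-z'\|_\infty\le\kappa2^jh.$$

To track a path we first pull it taut, which saves length wherever it bends. We then round it to the network, using long edges where it is nearly straight. The saving pays for the rounding.

### 4.1. Tightening a path.

Fix a 1-Lipschitz $p:[0,L]\to\Omega$ from $a$ to $b$. In estimates on $[s,t]\subset[0,L]$ we put $\chi=0$ if $[s,t]=[0,L]$, and $\chi=1$ otherwise. The first lemma is a vector form of the classical taut string construction.

**Lemma 4.2.** *There is a piecewise linear 1-Lipschitz $g:[0,L]\to\Omega$ from $a$ to $b$, with breakpoints at least $H/2$ apart and $\|g-p\|\le2H$, such that*

$$\int_s^t\|g'\|^2+2H\mu(s,t)\le t-s+8H\chi. \tag{4.1}$$

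*Here $\mu(s,t)$ is the sum of the norms of the jumps of $g'$ in the open interval $(s,t)$.*

*Proof.* Let $n=\lceil L/H\rceil$ and $u_k=kL/n$. The spacing is at most $H$, and it exceeds $H/2$ if $n\ge2$. Minimize $\sum\|g_k-g_{k-1}\|^2$ subject to $g_0=a$, $g_n=b$, and $\|g_k-p(u_k)\|\le H$. Applying $\pi$ preserves feasibility and does not increase the objective, so we may take $g_k\in\Omega$.

Let $g$ interpolate these values linearly, and let $\Delta_k$ be the jump of $g'$ at $u_k$. Optimality in $g_k$ gives

$$(g-p)(u_k)=H\Delta_k/\|\Delta_k\|\quad\text{whenever }\Delta_k\ne0. \tag{4.2}$$

Let $v$ be a value of $g'$ of largest norm, and let $[u_i,u_k]$ be a maximal interval on which $g'=v$. If $i>0$, then $\Delta_i\ne0$ and $\Delta_i\cdot v\ge0$. Hence $(g-p)(u_i)\cdot v\ge0$, which also holds if $i=0$. Likewise $(g-p)(u_k)\cdot v\le0$. Therefore

$$(u_k-u_i)\|v\|^2\le(p(u_k)-p(u_i))\cdot v\le(u_k-u_i)\|v\|.$$

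So $g$ is 1-Lipschitz, and $\|g-p\|\le2H$ follows.

Finally, $1\ge\|p'\|^2\ge\|g'\|^2+2g'\cdot(p-g)'$. Integration by parts and (4.2) give

$$\int_s^tg'\cdot(p-g)'=\big[g'\cdot(p-g)\big]_{s+}^{t-}+H\mu(s,t)\ge H\mu(s,t)-4H\chi,$$

which proves (4.1). ∎

Next we choose a local step size. It is the diagonal of a Green's function, a length scale familiar from the theory of one-dimensional Schrödinger operators (compare [4]).

**Lemma 4.3.** *Let $R\in(0,\infty]$, and assume $R<\infty$ or $\mu(0,L)>0$. There is a 1-Lipschitz $r:[0,L]\to(0,\infty)$ with $r\le R$ such that*

$$\mu(s,t)\le H\Big(\frac1{r(t)}+\int_s^tr^{-2}\Big), \tag{4.3}$$

$$\int_s^tr^{-2}\le\frac{t-s}{R^2}+\frac{4\mu(s,t)+16\chi}{H}. \tag{4.4}$$

*Proof.* Let $y_+$ start from $y_+(0)=0$, satisfy $y_+'=-y_+^2$ between breakpoints, and jump up by $\|\Delta_k\|/H$ at $u_k$. Define $y_-$ in the same way with time reversed, starting from $y_-(L)=0$.

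Between breakpoints, either $y_+=0$ or $1/y_+$ grows at unit rate. Thus $y_+\le2/H$ just before each breakpoint. Since $\|\Delta_k\|\le2$, we get $0\le y_+\le4/H$, and the same holds for $y_-$.

The jumps cancel in $y=y_++y_-$, and $|y'|=|y_-^2-y_+^2|\le y^2$. Also $y>0$ everywhere if $\mu(0,L)>0$. Hence $r=1/\max(1/R,y)$ is finite and 1-Lipschitz. Integrating the two equations gives

$$\frac{\mu(s,t)}H=y_+(t-)-y_+(s+)+\int_s^ty_+^2=y_-(s+)-y_-(t-)+\int_s^ty_-^2.$$

Now (4.3) follows from $0\le y_+\le1/r$. The same identities give $\int_s^ty_\pm^2\le(\mu(s,t)+4\chi)/H$, and (4.4) follows from $r^{-2}\le R^{-2}+2y_+^2+2y_-^2$. ∎

### 4.2. Rounding to the network.

**Theorem 4.4.** *The network $G(h,m)$ is $(\kappa h,4^{-m})$-tracking, where $4^{-\infty}=0$.*

*Proof.* Take $g$ from Lemma 4.2. If $m=\infty$, then $(a,b)$ is an edge, and if in addition $\mu(0,L)=0$ we may take $q=g$. In all other cases take $r$ from Lemma 4.3 with $R=2^mH$, and put $\tau(t)=\int_0^t1/r$.

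If $\tau(t)-\tau(s)\le\vartheta$ and $r_0=\min_{[s,t]}r$, then

$$t-s\le(e^\vartheta-1)r_0,\qquad\mu(s,t)\le(1+\vartheta)H/r_0. \tag{4.5}$$

The first inequality holds because the Lipschitz bound on $r$ gives $\int_s^t1/r\ge\log(1+(t-s)/r_0)$. The second follows from (4.3).

*Step 1: the nodes.* Let $N$ be the least positive integer with $\tau(L)<(2N+1)/4$. For $1\le i<N$ let

$$W_i=\tau^{-1}\big([(2i-1)/4,\ 2i/4]\big),$$

and let $w_i$ be the $\|\cdot\|_\infty$-distance between the values of $g$ at the ends of $W_i$.

Let $j_i$ be the largest integer $j$ with $1\le j\le m$ and $2^jh\le w_i$. By the intermediate value theorem, some coordinate of $g(t_i)$ lies in $2^{j_i}h\mathbb Z$ for some $t_i\in W_i$. If there is no such $j$, put $j_i=0$ and take any $t_i\in W_i$. In either case a lattice point $z_i$ nearest to $g(t_i)$ belongs to $Z_{j_i}$.

Put $t_0=0$, $t_N=L$, $z_0=a$, and $z_N=b$. By construction,

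$$\tau(t_{i+1})-\tau(t_i)\le1,\qquad\tau(t_{i+1})-\tau(t_{i-1})\le\tfrac32,$$

and $\tau(t_{i+1})-\tau(t_i)\ge\frac14$ when $N\ge2$.

*Step 2: the edges.* If $N=1$, then $(a,b)$ is an edge, since for finite $m$ (4.5) gives $D\le L\le2R\le\kappa2^mh$.

Otherwise fix $1\le i<N$, and let $U=[t_{i-1},t_{i+1}]$, $r_0=\min_Ur$, and $\mu_U=\mu(t_{i-1},t_{i+1})$. By (4.5),

$$|U|\le3.5\,r_0,\qquad|U|\mu_U\le9H,\qquad|W_i|\ge r_0/4\ge|U|/14.$$

On $U$, the derivative $g'$ differs from its mean over $W_i$ by at most $\mu_U$. Consequently

$$\|z_{i\pm1}-z_i\|_\infty\le h+\min(14w_i+9H,\ 3.5R).$$

If $j_i<m$, use the first term in the minimum and $w_i<2^{j_i+1}h$. If $j_i=m$, use the second. In both cases

$$\|z_{i\pm1}-z_i\|_\infty\le(29+54\sqrt d)2^{j_i}h\le\kappa2^{j_i}h.$$

For each consecutive pair, apply this at the member with the smaller $j_i$, or at the interior member if the other is $z_0$ or $z_N$. Since the sets $Z_j$ are nested and contain $a$ and $b$, consecutive points $\pi(z_i)$ coincide or are joined by an edge.

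*Step 3: the length.* Let $q_0$ and $\bar g$ be the piecewise linear interpolants of the values $\pi(z_i)$ and $g(t_i)$ at the times $t_i$. Their difference $\xi=q_0-\bar g$ has norm at most $\rho$ and vanishes at $0$ and $L$. On $[t_i,t_{i+1}]$, the usual interpolation estimate and (4.5) give

$$\|g-\bar g\|\le\tfrac14(t_{i+1}-t_i)\,\mu(t_i,t_{i+1})\le H.$$

Thus $\|q_0-p\|\le\rho+3H=37\rho$.

Let $s<t$ be two of the times $t_i$. As $\xi'$ is constant on each piece, Jensen's inequality gives

$$\int_s^t\|q_0'\|^2\le\int_s^t\|g'\|^2+2\int_s^tg'\cdot\xi'+\int_s^t\|\xi'\|^2.$$

Integration by parts bounds the middle term by $2\rho\mu(s,t)+4\rho\chi$. If $N=1$, then $\xi=0$. If $N\ge2$, then $\int_{t_i}^{t_{i+1}}1/r\ge\frac14$, and the Cauchy–Schwarz inequality gives

$$\int_{t_i}^{t_{i+1}}\|\xi'\|^2\le\frac{4\rho^2}{t_{i+1}-t_i}\le64\rho^2\int_{t_i}^{t_{i+1}}r^{-2}.$$

Combining these estimates with (4.1) and (4.4), we obtain

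$$\int_s^t\|q_0'\|^2\le\Big(1+\frac{64\rho^2}{R^2}\Big)(t-s)+\Big(2\rho+\frac{256\rho^2}H-2H\Big)\mu(s,t)+\Big(8H+4\rho+\frac{1024\rho^2}H\Big)\chi.$$

Since $H=12\rho$, the coefficient of $\mu$ is negative and that of $\chi$ is less than $186\rho$.

Put $\lambda=1+4^{-m}$ and $\phi(t)=\int_0^t\|q_0'\|$. From $\|q_0'\|\le(1+\|q_0'\|^2)/2$ we get $\phi(t)-\phi(s)\le\lambda(t-s)+93\rho\chi$. On any part of a single piece, the length of $q_0$ exceeds the elapsed time by at most $2\rho$. Hence

$$\phi(L)\le\lambda L,\qquad\phi(t)-\phi(s)\le\lambda(t-s)+97\rho\quad\text{for all }s\le t. \tag{4.6}$$

*Step 4: the parameterization.* Define

$$\psi(t)=\min\Big\{\lambda t,\ \max_{0\le u\le L}\big(\phi(u)-\lambda\max(u-t,0)\big)\Big\}.$$

This function is nondecreasing and $\lambda$-Lipschitz. By (4.6), $\psi(0)=0$, $\psi(L)=\phi(L)$, and $|\psi-\phi|\le97\rho$. Let $q(t)$ be the point at arc length $\psi(t)$ along $q_0$. Then $q$ is $\lambda$-Lipschitz and $\|q-p\|\le134\rho\le\kappa h$. ∎

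Taking $m=\infty$ in (3.2) removes the relaxation from (1.2).

**Corollary 4.5.** *For $G=G(h,\infty)$, every continuous $F\ge0$, and every $L\ge D$,*

$$J_G^*(L)-L\,\omega(75\sqrt d\,h)\le J^*(L)\le J_G^*(L).$$

This includes the case $L=D$, which is excluded in [9, Theorem 3.8]. It also shows that (1.1) is unchanged if paths are required to be piecewise differentiable, as they are in [9].

The tracking path does not depend on $F$. So if $p$ also obeys constraints $\int F_i(p)\|p'\|\le B_i$, with continuous $F_i\ge0$ of moduli $\omega_i$, its tracking path in $G(h,\infty)$ obeys them with limits $B_i+L\omega_i(\kappa h)$. This supplies, for paths of bounded length, the relaxation asked for in [9, section 6].

### 4.3. Network size and convergence.

**Lemma 4.6.** *Suppose $\Omega\subset[-W,W]\times[-w,w]^{d-1}$, where $h\le w\le W$ and $h\le\frac12$. With $C$ depending only on $d$ and $W$, the network $G(h,m)$ has at most $Cw^{d-1}h^{-d}$ nodes. It has at most $Ch^{-2}\log(1/h)$ edges if $d=2$, and at most $Cw^{d-1}h^{-d}2^{m(d-2)}$ edges if $d\ge3$.*

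*Proof.* Let $n=w/h$. Then $|Z|\le Ch^{-1}n^{d-1}$. Once $2^jh$ exceeds the diameter of $Z$, higher levels add no edges, so we need only consider levels with $M=2^j\le C/h$.

Counting lattice points on the hyperplanes of level $j$ gives $|Z_j|\le Ch^{-1}n^{d-1}/\min(M,n)$. The neighbors of a point at this level lie on boundedly many such hyperplanes, and number at most $CM\min(M,n)^{d-2}$. Level $j$ therefore contributes at most

$$Cw^{d-1}h^{-d}M\min(M,n)^{d-3}$$

edges. For $d\ge3$, bound the minimum by $M$ and sum. For $d=2$, take $w=W$. Each of the $O(\log(1/h))$ levels then contributes at most $Ch^{-2}$. ∎

*Proof of Theorem 2.2, part 1.* Choose $h$ of order $\eta^{1/\sigma}$ with $\bar L(\kappa h)^\sigma\le\eta/2$. For $d=2$, the network $G(h,\infty)$ suffices by Corollary 4.5 and Lemma 4.6.

Let $d\ge3$. For $k\ge0$ put $w_k=2^{-k}\bar L$ and

$$\Omega_k=\{x\in\Omega:\|x-a\|+\|x-b\|\le D+4^{-k}(\bar L-D)\}.$$

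This convex set lies in $[-\bar L,\bar L]\times[-w_k,w_k]^{d-1}$. Let $G$ be the union of the edge $(a,b)$ and the networks $G(h,m+k)$ built on $\Omega_k$, over all $k$ with $w_k\ge h$. Summing the bounds of Lemma 4.6 gives

$$|V|\le Ch^{-d},\qquad|A|\le Ch^{-d}\sum_k2^{-k(d-1)}2^{(m+k)(d-2)}\le Ch^{-d}2^{m(d-2)}.$$

At $L=D$ the edge $(a,b)$ is optimal. For $D<L\le\bar L$, choose $k$ with $4^{-k-1}<(L-D)/(\bar L-D)\le4^{-k}$. Every feasible path lies in $\Omega_k$.

If $w_k<h$, then (3.1) shows that the edge $(a,b)$ has error at most $\bar Lw_k^\sigma\le\eta$. Otherwise apply (3.3) on $\Omega_k$ with $\gamma=4^{-m-k}$. We have $\gamma L/(L-D)\le C4^{-m}$, which is at most 1 for large $m$, and $\ell\le C4^{-m/3}$. The error is thus at most

$$\eta/2+C4^{-m(1+2\sigma)/3}.$$

This is at most $\eta$ for some $m$ with $2^m$ of order $\eta^{-3/(2+4\sigma)}$, which gives the stated size. ∎

## 5. Necessary network size.

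We test a network against costs that are smallest along a curve of length nearly $\bar L$. A nearly optimal path must stay close to that curve and has little length to spare, so most of its edges must point in nearly the right direction. Counting such edges is an idea used for Steiner spanners by Bhore and Tóth [2]. We add a fine corrugation to the curve, which also forces the edges to be short.

Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$.

### 5.1. Test curves.

**Lemma 5.1.** *There are a compact interval $X\subset(0,D)$ of length $\ell_0>0$, a ball $P\subset\mathbb R^{d-1}\times\mathbb R^{d-1}$, and constants $c_0,C_0>0$ with the following property. For every $(\alpha,\beta)\in P$ and $\Delta\in[0,c_0]$ there is a smooth $f:\mathbb R\to\mathbb R^{d-1}$ with $\|f'\|,\|f''\|\le C_0$ such that*

1. *the graph of $f$ over $[0,D]$ is a path in $\Gamma$ of length $\bar L-\Delta$; and*
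2. *on $X$ we have $f(x)=\alpha+\beta x$, and the graph is at distance at least $c_0$ from $\partial\Omega$.*

*Proof.* Choose an interior point $z$ so near the midpoint of $[a,b]$ that the broken line $azb$ is a graph over $[0,D]$ and is shorter than $\bar L$. Apart from its ends it lies in the interior of $\Omega$. Smooth its corner slightly and extend it linearly, obtaining a function $f_0$.

Choose disjoint compact intervals $X',Y\subset(0,D)$ of positive length on which $f_0$ is affine. Choose $X$ in the interior of $X'$, and a smooth cutoff $\varphi$ supported in $X'$ and equal to 1 on $X$. Take a smooth $f_1$ supported in $Y$ that is so small that the graph of $f_0+\tau f_1$ over $Y$ stays in $\Omega$ for $0\le\tau\le1$, and oscillates so fast that at $\tau=1$ this graph is longer than $\bar L$.

Let $P$ be a small ball about the coefficients of $f_0$ on $X'$, and put

$$f=f_0+\varphi\,(\alpha+\beta x-f_0)+\tau f_1.$$

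For small $P$ and $c_0$, the graph over $[0,D]$ lies in $\Omega$ and property 2 holds. Its length is below $\bar L-c_0$ at $\tau=0$ and above $\bar L$ at $\tau=1$. Choose $\tau$ by continuity. ∎

Let $T(x)=(1,f'(x))/\|(1,f'(x))\|$. For a unit speed path $q=(x,y)\in\Gamma$ of length $l\le\bar L$, put

$$u(t)=\|y(t)-f(x(t))\|,\qquad E=\int_0^l\|q'-T(x)\|^2\,dt,\qquad I=\int_0^lu^\sigma\,dt.$$

**Lemma 5.2.** *We have*

$$\tfrac12E+\bar L-l\le\Delta+C\int_0^lu\,dt, \tag{5.1}$$

$$E\le4\Delta+CI^{3/(1+2\sigma)}. \tag{5.2}$$

*Proof.* Write $q=(x,f(x))+n$, so that $\|n\|=u$ and $n$ vanishes at both ends. Integration by parts gives

$$l-\tfrac12E=\int T(x)\cdot q'=\int\|(1,f'(x))\|\,x'+\int T(x)\cdot n'=\bar L-\Delta-\int x'\,T'(x)\cdot n.$$

This proves (5.1).

The linear map $(x',y')\mapsto y'-f'(x)x'$ annihilates $T(x)$, so $|u'|\le C\|q'-T(x)\|$. Hence

$$(\max u)^{1+\sigma/2}\le C\int u^{\sigma/2}|u'|\le C(IE)^{1/2}.$$

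If $E>4\Delta$, then (5.1) gives

$$E\le C\int u\le CI(\max u)^{1-\sigma}\le CI(IE)^{(1-\sigma)/(2+\sigma)}.$$

Thus $E^{1+2\sigma}\le CI^3$, which proves (5.2). ∎

### 5.2. Edges at each scale.

From now on let $h=\eta^{1/\sigma}$ and $\theta_*=\eta^{3/(2+4\sigma)}$. Note that $\theta_*\le\eta^{1/2}$ for $\eta\le1$, and that $h/\theta_*\to0$ as $\eta\to0$.

**Theorem 5.3.** *There are constants $B,\theta_0,\nu>0$ such that the following holds for small $\eta$. Suppose that either*

(i) *$G$ is $\eta$-accurate at $\bar L$, and $\theta_*\le\theta\le\theta_0$; or*

(ii) *$G$ has this accuracy for all $F\in\mathcal H^\sigma$ with $F\ge\nu$, and $\theta_*\le\theta\le\eta^{1/2}$.*

*Then*

$$\sum_{e\in A,\ |e|\le Bh/\theta}|e|\ge c\,(h\theta)^{1-d},\qquad|V|\ge c\,\theta h^{-d}. \tag{5.3}$$

*Proof.* Choose $c_1>0$ so that $\frac12+c_1\|y-\tilde f(x)\|^\sigma$ belongs to $\mathcal H^\sigma$ for every $(C_0+1)$-Lipschitz $\tilde f$ with $\tilde f(0)=0$. Let $T_\beta=(1,\beta)/\|(1,\beta)\|$, and choose $c_2>0$ so that its first coordinate is at least $2c_2$ on $P$. Fix $\Lambda\ge1$ with

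$$(1+16/c_2)(4/c_1)(4/\Lambda)^\sigma\le\ell_0/8. \tag{5.4}$$

Below we choose $\nu$ and $B$, and then $\theta_0$. We take $\eta$ small in terms of all of them, so that $\theta\le\theta_0$ in both cases.

*Step 1: the cost function.* Fix $(\alpha,\beta)\in P$. Put $s=h/\theta$ and $\Delta=8\ell_0\Lambda^2\theta^2$. For small $\theta_0$ we have $\Delta\le c_0$ and $4\Lambda\theta\le1$. Take $f$ from Lemma 5.1.

Divide $X$ into equal cells of length between $s/2$ and $s$. Let $\zeta$ vanish outside $X$ and form a symmetric tent of height $\Lambda h$ on each cell, so that $|\zeta'|\le4\Lambda\theta$. Put $\tilde f=f+\zeta v$ for a fixed unit vector $v$.

Passing from $f$ to $\tilde f$ increases the length of the graph by at most $\frac12\int\zeta'^2\le\Delta$. Indeed, the Hessian of $\sqrt{1+\|\cdot\|^2}$ is at most the identity, and the first order term integrates to zero because $f'$ is constant on $X$. Since $\Lambda h\le c_0$, the graph of $\tilde f$ over $[0,D]$ is a feasible path.

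Let $F_0=0$ in case (i) and $F_0=\nu\le\frac12$ in case (ii), and put

$$F(x,y)=F_0+c_1\|y-\tilde f(x)\|^\sigma.$$

Then $F\in\mathcal H^\sigma$ and $J^*(\bar L)\le F_0\bar L$.

*Step 2: the network path.* By accuracy there is a network path $q=(x,y)$ of length $l\le\bar L$ and cost at most $F_0\bar L+\eta$. Deleting cycles, we may assume that it repeats no node. Parameterize it by arc length, and put $\tilde u=\|y-\tilde f(x)\|$ and $S=\int\tilde u^\sigma$. Then

$$|u-\tilde u|\le\Lambda h,\qquad c_1S\le\eta+F_0(\bar L-l).$$

We claim that $S\le4\eta/c_1$. This is immediate in case (i). In case (ii), we have $\Delta\le C\eta$, $h\le\eta$, and $\tilde u\le C\tilde u^\sigma$. So (5.1) gives $\bar L-l\le C(\eta+S)$, and the claim follows if $\nu C\le\min(1,c_1/2)$.

Consequently $I\le S+\bar L(\Lambda h)^\sigma\le C\eta$. By (5.2) and $\theta\ge\theta_*$, we get $E\le C_1\theta^2$ for a constant $C_1$. Choose $B\ge4/c_2$ with $C_1/B^2\le\ell_0/8$, and require $B\theta_0\le c_2$.

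*Step 3: discarding unsuitable edges.* Let $Q$ be the set of times at which $x$ lies in the middle half of $X$, so that $|Q|\ge\ell_0/2$. Let

$$Q_1=\{t\in[0,l]:\tilde u\ge\Lambda h/4\},\qquad Q_2=\{t\in Q:\|q'-T_\beta\|>B\theta\}.$$

Markov's inequality gives $|Q_1|\le(4/c_1)(4/\Lambda)^\sigma$ and $|Q_2|\le\ell_0/8$. Let $Q_3$ be the set of times in $Q\setminus Q_2$ spent on edges longer than $Bs$. We show that $|Q_3|\le(16/c_2)|Q_1|$.

First, every affine function differs from $\zeta$ by at least $\Lambda h/4$ on at least an eighth of each cell. To see this, rescale the tent to $1-|x|$ on $[-1,1]$. For $0\le x\le\frac14$, its second difference at the points $x-\frac34$, $x$, $x+\frac34$ has absolute value at least 1. An affine function therefore misses it by at least $\frac14$ at one of these points, and the three points range over disjoint intervals.

Now let $e$ be an edge contributing to $Q_3$. Along it $x'\ge c_2$, so its projection on the $x$-axis meets $X$ in an interval $X_e$ of length at least $\min(c_2Bs,\ell_0/4)\ge4s$. Complete cells cover at least half of $X_e$. Over $X_e$, the quantity $v\cdot(y-f(x))$ is affine in $x$ along $e$. Hence $e$ spends time at least $|X_e|/16$ in $Q_1$, while it spends time at most $|X_e|/c_2$ in $Q$. Summing over these edges gives the bound on $|Q_3|$.

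By (5.4), the set $Q\setminus(Q_1\cup Q_2\cup Q_3)$ has measure at least $\ell_0/4$.

*Step 4: averaging.* At each remaining time, $\|y-\alpha-\beta x\|\le2\Lambda h$. Along the edge then being traversed, this quantity changes by at most $CB\theta\cdot Bs=CB^2h$. So, for a constant $C_2$, that edge $e$ and its tail $(x_e,y_e)$ satisfy

$$|e|\le Bs,\qquad\|\text{direction of }e-T_\beta\|\le B\theta,\qquad\|y_e-\alpha-\beta x_e\|\le C_2h. \tag{5.5}$$

Thus, for every $(\alpha,\beta)\in P$, the edges of $G$ satisfying (5.5) have total length at least $\ell_0/4$. They also have at least $\ell_0/(4Bs)$ distinct tails, since $q$ repeats no node.

Choose $(\alpha,\beta)$ uniformly in $P$. For a fixed edge, the second condition confines $\beta$ to a set of diameter at most $C\theta$. Given $\beta$, the third confines $\alpha$ to a ball of radius $C_2h$. A fixed edge therefore satisfies (5.5) with probability at most $C(h\theta)^{d-1}$, and a fixed node satisfies the third condition with probability at most $Ch^{d-1}$. Taking expectations proves (5.3). ∎

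*Proof of Theorem 2.2, parts 2 and 3.* Taking $\theta=\theta_0$ in (5.3) gives the bound on $|V|$. For the edges, multiply the first inequality in (5.3) by $\theta/h$ and sum over the admissible values $\theta=2^i\theta_*$, $i\ge0$. A fixed edge contributes a geometric sum whose largest term is at most $B$. Hence

$$2B|A|\ge c\,h^{-d}\sum_\theta\theta^{2-d}.$$

For $d\ge3$, the term $\theta=\theta_*$ gives $|A|\ge c\mathcal N(\eta)$ in both cases. For $d=2$, the sum counts the admissible values. There are at least $c\log(1/\eta)$ of them in case (i), and also in case (ii) if $\sigma<1$. ∎

**Corollary 5.4.** *Let $\eta$ be small. If $G$ is $\eta$-accurate at $\bar L$ and its edge lengths are within a factor $K$ of one another, then*

$$|A|\ge cK^{-1}\eta^{-\frac d\sigma-\frac{3(d-1)}{2+4\sigma}}.$$

*Proof.* By (5.3) with $\theta=\theta_0$, some edge has length at most $Ch$, so all edges have length at most $CKh$. Now (5.3) with $\theta=\theta_*$ gives $CKh|A|\ge c(h\theta_*)^{1-d}$. ∎

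The edge lengths of a cellular network in [9] are within an absolute factor of one another. For Lipschitz costs such networks therefore need at least order $\eta^{-5/2}$ edges, whatever their parameters.

## 6. Conclusion.

We have determined, up to constant factors, the numbers of nodes and edges that a cost-independent network with straight edges needs in order to approximate the C-LCMCPP for all costs in a Hölder ball on a convex domain. The optimal order requires edges of many different lengths. With such edges, the length limit need not be relaxed.

The results concern network size, not the time needed to solve the WCSPP. The constant $\kappa$ is explicit but large, and we have not tested the construction numerically. Our lower bounds do not apply to networks adapted to a given cost function. For costs bounded away from zero we have not determined the optimal number of nodes, nor whether the logarithm is needed when $d=2$ and $\sigma=1$.

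## REFERENCES

[1] E. Arias-Castro, B. Efros, and O. Levi, *Networks of polynomial pieces with application to the analysis of point clouds and images*, arXiv:0709.0258.

[2] S. Bhore and C. D. Tóth, *Euclidean Steiner spanners: Light and sparse*, arXiv:2206.09648, 2022.

[3] R. Borndörfer, F. Danecker, and M. Weiser, *Error bounds for discrete-continuous shortest path problems with application to free flight trajectory optimization*, arXiv:2204.05853, 2022.

[4] E. B. Davies and E. M. Harrell, *Conformally flat Riemannian metrics, Schrödinger operators, and semiclassical approximation*, J. Differential Equations, 66 (1987), pp. 165–188.

[5] D. L. Donoho and X. Huo, *Beamlets and multiscale image analysis*, in Multiscale and Multiresolution Methods, Springer, Berlin, 2002, pp. 149–196.

[6] A. Kumar and A. Vladimirsky, *An efficient method for multiobjective optimal control and optimal control subject to integral constraints*, arXiv:0901.3977.

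[7] Y. Lu, X. Huo, and P. Tsiotras, *A beamlet-based graph structure for path planning using multiscale information*, IEEE Trans. Automat. Control, 57 (2012), pp. 1166–1178.

[8] I. M. Mitchell and S. Sastry, *Continuous path planning with multiple constraints*, in Proceedings of the 42nd IEEE Conference on Decision and Control, 2003.

[9] R. Muhandiramge, N. Boland, and S. Wang, *Convergent network approximation for the continuous Euclidean length constrained minimum cost path problem*, SIAM J. Optim., 20 (2009), pp. 54–77.

[10] J. Taupin, *Estimation of conformal metrics*, arXiv:2602.16466, 2026.

[11] M. Zabarankin, S. Uryasev, and R. Murphey, *Aircraft routing under the risk of detection*, Naval Res. Logist., 53 (2006), pp. 728–747.
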